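# SHARP GAP-FREE TRACKING BOUNDS FOR UTILITY-GATED DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-gated perturbed gradient descent can be modeled as a diffusion that follows a moving invariant measure. The existing tracking theorem for this model bounds cumulative relative Fisher information by a transport cost. That cost involves two unknown distributions and can be exponentially large. We bound the same error directly from the drift and the gate. If these change at speed at most $\bar\varepsilon\le1$, the error at every time $t\ge1$ is at most $t^{-1/2}+\bar\varepsilon^{1/2}$, times a polynomial in the dimension and the regularity constants. The bound needs neither convexity nor detailed balance, and it contains no spectral gap or log-Sobolev constant. We also prove that both exponents are optimal. A constant scalar gate has long-run average error linear in the speed, but a state-dependent gate that stays close to $1/2$ can force the square root. This determines the worst-case tracking exponent of the gated model.

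## 1 Introduction

Utility-based perturbed gradient descent multiplies each coordinate's gradient and injected noise by a gate (Elsayed & Mahmood, 2024). The paper *Layer-Selective Utility Gating for Continual Learning* (Anonymous, 2027) studies a diffusion model of this update. Its Theorem 3.5 compares the learner's law $\mu_t$ with the invariant measure $\pi_t$ of the dynamics frozen at time $t$. The accumulated error is bounded by the cost of transporting $\pi_t$, averaged under $\mu_t$.

That theorem leaves open how slowly the task must change for the error to be small. Gating generally creates stationary currents, so $\pi_t$ has no explicit formula. Even when a formula exists, moving mass across an energy barrier has exponentially large cost.

Recent bounds for moving targets do not settle the question. Habring & Zach (2026) and Xin et al. (2026) treat gradient dynamics and depend on log-Sobolev constants. Guo et al. (2025) avoid those constants but use a transport cost. Curvature-based bounds allow currents, but their weights grow exponentially in time when the curvature bound is negative (arXiv:2612.41948).

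**Contributions.** First, we prove a tracking bound with polynomial constants for gated diffusions with Lipschitz, dissipative drift (Theorem 3.2). It holds at individual times as well as cumulatively, and it assumes nothing about the motion of $\pi_t$. Second, we construct gated diffusions that attain both of its pointwise rates up to logarithmic factors (Theorem 3.4). The lower bound in the speed also holds for time averages. Third, we show that the transport bound can require exponentially slow driving, and that the linear rate of scalar gates does not extend to general gates (Proposition 3.5).

Appendix C compares these results with earlier work and credits the ideas used in the proofs.

## 2 Background

Let $\mathcal L(\theta;t)$ be a loss on $\mathbb R^N$, let $\lambda\ge0$ be the weight decay, and let $\mathbf A(\theta;t)=\operatorname{diag}(a_1,\dots,a_N)$ be a gate with $0<a_i\le1$. The model is

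$$d\theta_t=b(\theta_t;t)\,dt+S(\theta_t;t)\,dW_t,\qquad b=-\lambda\theta-\mathbf A\nabla\mathcal L,\qquad S=\sigma\mathbf A.\tag{1}$$

We write $S_i=\sigma a_i$ and identify measures with their densities. The tracking error is

$$I(t)=\mathbb E_{\mu_t}\big|\mathbf A\nabla\log(\mu_t/\pi_t)\big|^2 .$$

**The transport bound.** Let $v_t$ be the minimal velocity field solving $\partial_t\pi_t+\nabla\cdot(\pi_tv_t)=0$. Under regularity assumptions on these measures, Anonymous (2027, Theorem 3.5) proves

$$\int_0^TI(t)\,dt\le\frac4{\sigma^2}\mathrm{KL}(\mu_0\|\pi_0)+\frac4{\sigma^4}P_T,\qquad P_T=\int_0^T\mathbb E_{\mu_t}|\mathbf A^{-1}v_t|^2dt.\tag{2}$$

## 3 Theoretical Framework

### 3.1 Continuous-Time Dynamics

Our hypotheses concern only the coefficients and the initial law. One number $M$ collects all the constants.

**Assumption 3.1 (Coefficient Regularity).** There are $M\ge2$ and $\theta^\circ\in\mathbb R^N$ such that the following hold at all times under consideration.

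- $N\le M$, $\sigma\le M$, and $S_i\ge1/M$.
- $\|\nabla b\|$, $|\nabla S_i|$, $\|\nabla^2S_i\|$ and $|b(\theta^\circ;t)|$ are at most $M$.
- $\langle b(\theta;t),\theta-\theta^\circ\rangle\le M-|\theta-\theta^\circ|^2/M$.
- $\|\mu_0\|_\infty\le e^M$ and $\mathbb E|\theta_0-\theta^\circ|^4\le M$.

We also take $b$ and $S$ smooth in $(\theta,t)$, with all derivatives of $S$ and $\nabla b$ bounded on bounded time intervals. These additional bounds enter no estimate.

The coefficient conditions hold, for example, for positive weight decay, a loss with bounded gradient and Hessian, and gates bounded below with two bounded derivatives.

A *speed* is a continuous function $\varepsilon\ge0$ with

$$|\partial_tb|^2+\|\partial_tS\|_F^2\le\varepsilon(t)^2\big(1+|\theta-\theta^\circ|^2\big).$$

We set $E_T=\int_0^T\varepsilon(t)^2dt$. This quantity will replace $P_T$.

### 3.2 Distributional Tracking without a Spectral Gap

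**Theorem 3.2 (Gap-Free Tracking Bound).** *There is an absolute constant $C$ such that Assumption 3.1 implies the following.*

*(i) For $1\le\tau\le t$, put $\Theta=\tau^{-1}+\int_{t-\tau}^t\varepsilon(s)^2ds$. Then $I(t)\le M^C(\Theta+\sqrt\Theta)$. In particular, if $\varepsilon\le\bar\varepsilon\le1$, then*

$$I(t)\le M^C\big(t^{-1/2}+\bar\varepsilon^{1/2}\big)\qquad\text{for all }t\ge1.\tag{3}$$

*(ii) For every $T\ge1$,*

$$\int_0^TI(t)\,dt\le M^C\big(T^{1/2}+T^{3/4}E_T^{1/4}\big).\tag{4}$$

*(iii) Suppose also that $2\langle y,(\nabla b)y\rangle+\sum_i\langle y,\nabla S_i\rangle^2\le-|y|^2/M$ for all $y,\theta,t$. Then for $t\ge1$,*

$$I(t)\le M^C\Big(e^{-t/(2M)}+\int_0^te^{-(t-s)/(2M)}\varepsilon(s)^2ds\Big),$$

*and $\int_0^TI\,dt\le M^C(1+E_T)$.*

The proof, in Appendix B.1, never differentiates $\pi_t$ in time. It represents $\partial_t\mu_t$ by a small change of clock spread over a window of length $\tau$. Stretching the clock costs $1/\tau$, and displacing the coefficients in time costs $\tau\bar\varepsilon^2$. The error is controlled by the square root of their sum. Part (iii) shows that the same argument recovers the quadratic scaling of (2) when the dynamics contract.

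**Corollary 3.3 (Blockwise Bound).** *Under Assumption 3.1, let $\mathbf A=\operatorname{diag}(\alpha_{\rm rep}\mathbf I,\alpha_{\rm head}\mathbf I)$ have constant gains. Suppose that $|\partial_t\nabla_l\mathcal L|\le\varepsilon_l(t)$ on block $l$, with $\varepsilon_l$ continuous. Then for $T\ge1$,*

$$\int_0^TI\,dt\le M^C\Big(T^{1/2}+T^{3/4}\sum_{l\in\{\rm rep,head\}}\alpha_l^{1/2}\Big(\int_0^T\varepsilon_l^2\,dt\Big)^{1/4}\Big).$$

**Takeaway 1.** A polynomially small rate of change in the loss gradient and the gate suffices for accurate tracking after a polynomial transient. This remains true when the frozen dynamics take exponentially long to mix.

### 3.3 Optimality and the Effect of Gating

**Theorem 3.4 (Matching Lower Bounds).** *There is an absolute constant $C$ with the following property. For every sufficiently large $n$, there are two instances of (1) in dimension $2n+3$ that satisfy Assumption 3.1 with $M\le n^C$. Their loss is independent of time, is bounded below, and has Lipschitz gradient. Their gates satisfy $|a_i-\frac12|\le Cn^{-6}$.*

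*(i) The first instance has speed $\bar\varepsilon=C2^{-n}$, and*

$$\frac1T\int_0^TI(t)\,dt\ge\frac{2^{-n/2}}{20\,n^{3/2}}\qquad\text{whenever }2^n\le T\le\exp(n^{3/2}).$$

*(ii) The second instance has speed zero, and $I(t)\ge2^{-n/2}/(8n^{3/2})$ for some $t\in[2^{n-1},2^n]$.*

Take $T=2^{kn}$ in (i), with $k$ large and fixed. It follows that no bound $M^{C'}(T^{-\alpha}+\bar\varepsilon^\beta)$ with $\alpha>0$ and $\beta>1/2$ holds for the average error. By (ii), the exponent of $t$ in (3) cannot be improved either. Appendix B.3 gives the construction.

The next statement compares these rates with the two existing approaches. Its first part is the classical free-energy estimate.

**Proposition 3.5 (Comparison with Equilibrium and Transport Bounds).**

*(i) Under Assumption 3.1, if $\mathbf A=\alpha\mathbf I$ is constant, then $\int_0^TI\,dt\le M^C(1+\int_0^T\varepsilon\,dt)$.*

*(ii) For all large $H$ and all $T\ge1$, there is a one-dimensional ungated instance on $[0,T]$ with $\sigma^2=2$, $M=O(H)$, speed $1/T$, and $P_T\ge e^{H/5}/T$.*

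In (ii), the bound that (2) gives for the average error is at least one until $T=e^{H/10}$. The bound from (4) is $H^{O(1)}/\sqrt T$.

**Takeaway 2.** With polynomial constants, a constant scalar gate has long-run average error at most linear in the speed. For general gates the optimal exponent is exactly $1/2$.

## 4 Conclusion

The tracking error of a gated diffusion can be bounded from its coefficients, at individual times and without mixing estimates. The rate is $t^{-1/2}+\bar\varepsilon^{1/2}$, and neither exponent can be improved. The comparison with scalar gates shows that stationary currents can change the order of the tracking error.

## A Notation and Setup

The letter $C$ denotes an absolute constant that may increase from line to line. Put $D_i=S_i^2/2$. The generator and its formal adjoint are

$$\mathcal G_t=b\cdot\nabla+\sum_iD_i\partial_{ii},\qquad\mathcal G_t^*=\sum_iD_i\partial_{ii}+\tilde b\cdot\nabla+\gamma,$$

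where $\tilde b_i=2\partial_iD_i-b_i$ and $\gamma=\sum_i\partial_{ii}D_i-\nabla\cdot b$. Both $\|\nabla\tilde b\|$ and $|\gamma|$ are at most $M^C$.

We use the following standard consequences of smoothness, ellipticity and dissipativity (Bogachev et al., 2015; Khasminskii, 2012). Each frozen diffusion has a unique invariant law and converges to it in total variation. The densities $\pi_t$, and $\mu_t$ for $t>0$, are smooth and positive. Solutions of the backward equation with data in $C_c^\infty$ are smooth, with bounded spatial derivatives.

**Fact A.1 (Log-Harnack Inequality; Wang, 2011, Theorem 1.1(1)).** *Consider a diffusion with time-dependent drift $\beta$ and noise matrix $\Sigma$, Lipschitz in space uniformly in time. Suppose that $\Sigma^\top\Sigma\succeq\varsigma^2\mathbf I$ and, for some $\Lambda>0$,*

$$\|\Sigma(x;t)-\Sigma(y;t)\|_F^2+2\langle\beta(x;t)-\beta(y;t),x-y\rangle\le\Lambda|x-y|^2.$$

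*Then its transition kernel over a time $s>0$ satisfies*

$$\mathrm{KL}\big(P_s(x,\cdot)\,\|\,P_s(y,\cdot)\big)\le\frac{\Lambda|x-y|^2}{2\varsigma^2(1-e^{-\Lambda s})}\le\frac{\Lambda+1/s}{2\varsigma^2}|x-y|^2 .$$

We combine this with a consequence of data processing. For probability measures $P,Q$ and a function $0\le g\le1$,

$$(Pg)\log(1/Qg)\le\mathrm{KL}(P\|Q)+\log2.\tag{5}$$

Finally, $\zeta_j(\theta)=\zeta((\theta-\theta^\circ)/j)$ denotes a sequence of smooth, compactly supported cutoffs increasing to $1$, with $\zeta=1$ near the origin. Since $b$ grows at most linearly, $\mathcal G_t\zeta_j^2$ is bounded uniformly in $j$ and tends to zero pointwise.

## B Full Proofs

### B.1 Proof of Theorem 3.2

Translate so that $\theta^\circ=0$. We first show that the log-likelihood ratio has polynomial size, however the coefficients move.

**Lemma B.1.** *For all $t$,*

$$\mathbb E|\theta_t|^4\le M^C,\qquad\|\mu_t\|_\infty\le e^{M^C},\qquad|\log\pi_t(\theta)|\le M^C(1+|\theta|^2).$$

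*Consequently $\mathbb E_{\mu_t}\log^2(\mu_t/\pi_t)\le M^C$ and $\mathbb E_{\mu_t}|\log\mu_t|\le M^C$.*

*Proof.* Dissipativity gives $\mathcal G_t|\theta|^4\le M^C-|\theta|^4/M$, which proves the moment bound. For $\alpha=1/(2M^3)$ it also gives

$$\mathcal G_te^{\alpha|\theta|^2}\le\alpha e^{\alpha|\theta|^2}\big(2M^3-|\theta|^2/M\big)\le e^{M^C}-\alpha e^{\alpha|\theta|^2}.$$

Hence $\mathbb E_{\pi_t}e^{\alpha|\theta|^2}\le e^{M^C}$.

Choose $\delta=M^{-C}$ with $\delta\sup|\gamma|\le\log2$. Suppose a bounded density $p$ evolves into $p'$ over a time $\delta$. The Feynman–Kac formula for $\mathcal G^*$ gives

$$\tfrac12Qp\le p'\le2Qp,$$

where $Q$ is the kernel of the diffusion with drift $\tilde b$ and noise $S$, with the time argument reversed. In the same way, the supremum of a density at most doubles over any time shorter than $\delta$.

Suppose that $p'(y)\ge\|p\|_\infty/2$ at some point $y$. Then $g=p/\|p\|_\infty$ satisfies $Qg(y)\ge1/4$. Fact A.1 and (5) imply

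$$p'(x)\ge\|p\|_\infty\exp\big(-M^C(1+|x-y|^2)\big)\quad\text{for all }x.\tag{6}$$

Integrating over a unit cube centered at $y$ shows that $\|p\|_\infty\le e^{M^C}$. Thus in all cases $\|p'\|_\infty\le\max\{\|p\|_\infty/2,\,2e^{M^C}\}$. Iteration bounds $\mu_t$. Applying the same bound to the frozen process and letting time tend to infinity gives $\|\pi_t\|_\infty\le e^{M^C}$.

For the lower bound on $\pi_t$, note that half its mass lies in a cube of side $M^C$. So $\|\pi_t\|_\infty\ge e^{-M^C}$. Apply (6) to the frozen process with $p=p'=\pi_t$. The unit cube at $y$ then has mass at least $e^{-M^C}$, and the exponential moment forces $|y|\le M^C$. Now (6) is the required lower bound.

These estimates control the positive part of $\log(\mu_t/\pi_t)$. The negative part has second moment at most one under $\mu_t$, because $r\log^2r\le1$ on $(0,1]$. ∎

We next record the entropy balance. For smooth positive $p,\nu$ and $f=\log(p/\nu)$, the chain rule gives

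$$\mathcal G^*\big(p(f-1)\big)=f\,\mathcal G^*p+\tfrac12p|S\nabla f|^2-(p/\nu)\,\mathcal G^*\nu.\tag{7}$$

Take $p=\mu_t$ and $\nu=\nu_t$, and use $\partial_t\mu_t=\mathcal G_t^*\mu_t$. Integrate against $\zeta_j^2$ and let $j\to\infty$. For $0<t_1<t_2$ this yields

$$\frac12\int_{t_1}^{t_2}\mathbb E_{\mu_t}|S\nabla f_t|^2dt=\mathbb E_{\mu_{t_1}}f_{t_1}-\mathbb E_{\mu_{t_2}}f_{t_2}+\int_{t_1}^{t_2}\mathbb E_{\mu_t}\frac{\mathcal G_t^*\nu_t-\partial_t\nu_t}{\nu_t}\,dt.\tag{8}$$

The limit is justified whenever $f_t$ and the last ratio are bounded in $L^1(\mu_t)$ on the interval.

**Lemma B.2.** *On every time interval of length at most one, $\int I\,dt\le M^C$.*

*Proof.* Take $\nu=1$ in (8). By Lemma B.1, the integral of $\mathbb E_{\mu_t}|\nabla\log\mu_t|^2$ over the interval is at most $M^C$. If the interval starts at zero, let $t_1\downarrow0$.

The function $h=\log\pi_t$ solves $\sum_iD_i(\partial_{ii}h+(\partial_ih)^2)+\tilde b\cdot\nabla h+\gamma=0$. Multiply by $\zeta_j^2\mu_t$ and integrate by parts:

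$$\int\zeta_j^2\mu_t\sum_iD_i(\partial_ih)^2=\int\sum_i\partial_i(\zeta_j^2\mu_tD_i)\,\partial_ih-\int\zeta_j^2\mu_t(\tilde b\cdot\nabla h+\gamma).$$

Young's inequality absorbs the factors $\zeta_j\nabla h$ into the left side. In the limit,

$$\mathbb E_{\mu_t}|\nabla\log\pi_t|^2\le M^C\big(1+\mathbb E_{\mu_t}|\nabla\log\mu_t|^2\big).$$

The two estimates together prove the lemma. ∎

The main step is a representation of $\partial_t\mu_t$. Fix $0\le t_0<t$ and $\kappa\ge0$. Let $\chi:[t_0,t]\to[0,1]$ be continuous and piecewise linear, with $\chi(t_0)=0$ and $\chi(t)=1$. Define

$$g=\chi'b+\chi\,\partial_sb,\qquad h_i=\tfrac12\chi'S_i+\chi\,\partial_sS_i .$$

With all coefficients evaluated at $(\theta_s;s)$, let $Y$ solve

$$dY_i=\big((\nabla b)Y-\kappa Y+g\big)_i\,ds+(Y\cdot\nabla S_i+h_i)\,dW_i,\qquad Y_{t_0}=0.$$

Put $Z=\kappa\int_{t_0}^t\langle S^{-1}Y_s,dW_s\rangle$.

**Lemma B.3 (Change of Clock).** *For every $\varphi\in C_c^\infty$,*

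$$\mathbb E\,\mathcal G_t\varphi(\theta_t)=\mathbb E[\nabla\varphi(\theta_t)\cdot Y_t]+\mathbb E[\varphi(\theta_t)Z].$$

*Proof.* Let $u$ solve $\partial_su+\mathcal G_su=0$ with $u(t,\cdot)=\varphi$. All stochastic integrals below are martingales, since $u$ has bounded spatial derivatives and $\theta,Y$ have finite second moments. By Itô's formula,

$$\frac d{ds}\mathbb E[\chi\,\mathcal G_su]=\mathbb E\big[(\chi'\mathcal G_s+\chi\,\partial_s\mathcal G_s)u\big]=\mathbb E\Big[g\cdot\nabla u+\sum_iS_ih_i\,\partial_{ii}u\Big].\tag{9}$$

Here $\partial_s\mathcal G_s$ differentiates the coefficients only. Differentiating the backward equation in space gives

$$d(\partial_ku)=-\Big(\partial_kb\cdot\nabla u+\sum_iS_i\,\partial_kS_i\,\partial_{ii}u\Big)ds+\sum_iS_i\,\partial_{ik}u\,dW_i .$$

In the product $\nabla u\cdot Y$, the terms containing $\nabla b$ cancel. Those containing $\nabla S_i$ cancel against part of the quadratic covariation. What remains is

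$$\frac d{ds}\mathbb E[\nabla u\cdot Y]=\mathbb E\Big[g\cdot\nabla u+\sum_iS_ih_i\,\partial_{ii}u\Big]-\kappa\,\mathbb E[\nabla u\cdot Y].\tag{10}$$

Finally, $\varphi(\theta_t)=u(t_0,\theta_{t_0})+\int_{t_0}^t\langle S\nabla u,dW\rangle$. The Itô isometry therefore gives $\mathbb E[\varphi(\theta_t)Z]=\kappa\int_{t_0}^t\mathbb E[\nabla u\cdot Y]\,ds$. Integrate (9) and (10) and subtract. ∎

*Proof of Theorem 3.2.* Let $f=\log(\mu_t/\pi_t)$. Integrate (7), with $\nu=\pi_t$, against $\zeta_j^2$. Then apply Lemma B.3 to $\varphi=\zeta_j^2f$:

$$\tfrac12\mathbb E[\zeta_j^2|S\nabla f|^2]=\mathbb E[(f-1)\mathcal G_t\zeta_j^2]-\mathbb E[f\,\nabla\zeta_j^2\cdot Y_t]-\mathbb E[\zeta_j^2\nabla f\cdot Y_t]-\mathbb E[\zeta_j^2fZ].$$

The first two terms on the right tend to zero by Lemma B.1. For the third, use $|\nabla f\cdot Y_t|\le\frac14|S\nabla f|^2+|S^{-1}Y_t|^2$. We obtain

$$\frac{\sigma^2}4I(t)\le\mathbb E|S^{-1}Y_t|^2+(\mathbb Ef^2)^{1/2}(\mathbb EZ^2)^{1/2}.$$

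With $m(s)=\mathbb E|Y_s|^2$, it follows that

$$I(t)\le M^C\Big(m(t)+\kappa\Big(\int_{t_0}^tm\,ds\Big)^{1/2}\Big).\tag{11}$$

Itô's formula gives

$$m'=\mathbb E\Big[2\langle Y,(\nabla b)Y\rangle-2\kappa|Y|^2+2Y\cdot g+\sum_i(Y\cdot\nabla S_i+h_i)^2\Big].\tag{12}$$

By Lemma B.1, $\mathbb E|g|^2+\mathbb E|h|^2\le M^C(\chi'^2+\varepsilon^2)$.

*Part (i).* Take $t_0=t-\tau$, $\chi$ linear, and $\kappa=2M^3$. Since $2M+2M^3+1-2\kappa\le-1$, equation (12) gives $m'\le-m+M^C(\tau^{-2}+\varepsilon^2)$. Hence $m(t)+\int m\le M^C\Theta$, and (11) proves the first claim. For (3), choose $\tau=\min\{t,1/\bar\varepsilon\}$, so that $\Theta\le2/\tau$.

*Part (ii).* If $E_T\ge T$, Lemma B.2 suffices. Otherwise put $\tau=\min\{T,(T/E_T)^{1/2}\}\ge1$. For integers $1\le k<T$, set

$$\tau_k=\min\{k,\tau\},\qquad\Theta_k=\tau_k^{-1}+\int_{k-\tau_k}^{\min\{k+1,T\}}\varepsilon^2ds .$$

By part (i) and Lemma B.2, the integral of $I$ over $[k,k+1]\cap[0,T]$ is at most

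$$M^C\min\{1,\Theta_k+\sqrt{\Theta_k}\}\le2M^C\sqrt{\Theta_k}.$$

Each time belongs to at most $\tau+2$ of the windows defining the $\Theta_k$. By Cauchy–Schwarz,

$$\sum_k\sqrt{\Theta_k}\le2\sqrt T+\frac T{\sqrt\tau}+\sqrt{T(\tau+2)E_T}\le C\big(T^{1/2}+T^{3/4}E_T^{1/4}\big).$$

Lemma B.2 covers $[0,1]$.

*Part (iii).* Take $t_0=0$, $\chi(s)=\min\{s,1\}$, and $\kappa=0$. The contraction hypothesis and Young's inequality turn (12) into

$$m'\le-m/(2M)+M^C(\mathbf 1_{s\le1}+\varepsilon^2).$$

Gronwall's inequality and (11) give the pointwise bound. Integrate it, again using Lemma B.2 on $[0,1]$. ∎

### B.2 Proof of Corollary 3.3

Here $\partial_tS=0$ and $\partial_tb=-\mathbf A\,\partial_t\nabla\mathcal L$. We may therefore take $\varepsilon^2=\sum_l\alpha_l^2\varepsilon_l^2$. Apply (4) and the subadditivity of $x^{1/4}$. ∎

### B.3 Proof of Theorem 3.4

The learner travels along an exponentially long curve. A second metastable state, which the learner is unlikely to visit, supplies stationary mass at a position $c$ on the curve. Upstream of $c$, the invariant measure is extremely small. We show that each passage of the learner through $c$ dissipates at least one unit of relative entropy. A very small change of the gate then moves $c$ ahead of the learner again.

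Throughout, $n$ is large, and all asymptotic notation is uniform in $c$. Set

$$\ell=2^n,\quad w=n^{3/2}\sqrt\ell,\quad K=n^4,\quad\rho=1/n,\quad R=n^{10},\quad N=2n+3,\quad\lambda=1,\quad\sigma^2=8 .$$

**The curve.** For $x\in\mathbb R/2\pi\ell\mathbb Z$, let

$$\Gamma(x)=(e^{\mathrm ix},e^{\mathrm ix/2},\dots,e^{\mathrm ix/2^n})\in\mathbb R^{2n+2}.$$

Then $|\Gamma|=\sqrt{n+1}$, and $1\le|\Gamma^{(k)}|\le2/\sqrt3$ for every $k\ge1$.

Consider two parameters at circular distance $s$. If $s\le\pi$, the first coordinate separates their images by at least $2s/\pi$. Otherwise $s/2^k\in(\pi/2,\pi]$ for some $k\le n$, and that coordinate separates them by at least $\sqrt2$.

Let $d(z)$ be the distance from $z$ to the curve. There is an absolute $r_0>0$ such that the nearest parameter $X(z)$ is unique on $\{d<4r_0\}$. Indeed, two minimizers must lie within $O(r_0)$ of each other, and $x\mapsto|z-\Gamma(x)|^2$ is strictly convex between them. Implicit differentiation of $(z-\Gamma(X))\cdot\Gamma'(X)=0$ gives

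$$\nabla X=\frac{\Gamma'(X)}{|\Gamma'(X)|^2-(z-\Gamma(X))\cdot\Gamma''(X)} .$$

For small $r_0$ we thus have $2/3\le|\nabla X|^2\le3/2$ and $\nabla X\perp z-\Gamma(X)$. The derivatives of $X$ of orders one to four have operator norms bounded by absolute constants.

**The loss and the gate.** Write $\theta=(R\mathbf 1+z,y)$ with $y\in\mathbb R$, and take $\theta^\circ=(R\mathbf 1,0)$. Fix a smooth even function $V_0$ with $V_0(s)=(|s|-1)^2/2$ for $|s|\ge1/4$ and $V_0\ge1/4$ for $|s|\le1/4$. Put $V(y)=K\rho^2V_0(y/\rho)$ and

$$\mathcal L=\tfrac12|z-2R\mathbf 1|^2+2V(y)-y^2 .$$

Given a vector field $F(z,y)$ supported in $\{d\le3r_0\}$, define

$$a_i=\frac12+\frac{F_i}{2R-z_i}\quad(i\le2n+2),\qquad a_y=\frac12,$$

with $a_i=1/2$ off the support. Substitution in (1) gives

$$b^z=-\tfrac32z+F,\qquad b^y=-V'(y),\qquad D_i=4a_i^2,\qquad D_y=1.$$

In particular, $y$ is autonomous, with invariant density proportional to $e^{-V}$.

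To specify $F$, fix three smooth functions.

- $\omega(d)\in[0,1]$ equals $1$ for $d\le2r_0$ and $0$ for $d\ge3r_0$.
- $\psi(s)\in[0,1]$ equals $1$ for $s\le-1/2$ and $0$ for $s\ge1/2$.
- $h$ is odd, $2\pi$-periodic and nonnegative on $[0,\pi]$, with $h(s)=s$ for $|s|\le2$.

For a parameter $c$, put

$$v=\psi(y/\rho)-h\big((X-c)/\ell\big),\qquad F=\omega(d)F^\circ,\qquad F^\circ=-K(z-\Gamma(X))+q\nabla X .$$

The scalar $q=q(z,y,c)$ is chosen to solve

$$q|\nabla X|^2-\tfrac32z\cdot\nabla X+\sum_i\Big(1+\frac{2F_i^\circ}{2R-z_i}\Big)^2\partial_{ii}X=v.\tag{13}$$

This equation has the form $q=q_0+\Psi(q,z)$, where

$$q_0=|\nabla X|^{-2}\Big(v+\tfrac32z\cdot\nabla X-\sum_i\partial_{ii}X\Big).$$

Here $q_0$ and $\nabla q_0$ are $O(n)$, $\nabla^2q_0=O(n^2)$, and $\partial_cq_0=O(1/\ell)$. For $|q|\le n^2$, the function $\Psi$ and its first two derivatives are $O(NK/R)=O(n^{-5})$. The contraction principle and implicit differentiation give a smooth solution $q$ with the same bounds as $q_0$.

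It follows that $F$ and its first two spatial derivatives are $O(K)$. The functions $a_i-\frac12$ and their first two spatial derivatives are $O(n^{-6})$. Also $\|\nabla b\|=O(K)$ and

$$|\partial_cb|+\|\partial_cS\|_F=O(1/\ell).\tag{14}$$

Moreover $\langle b,\theta-\theta^\circ\rangle\le Cn^5-|\theta-\theta^\circ|^2$. Let $\mu_0$ be uniform on the ball of radius $n^{-2}$ around $(z,y)=(\Gamma(0),-\rho)$. Assumption 3.1 then holds with $M\le n^C$ for every smooth schedule $c(t)$.

On $\{d\le2r_0\}$, equation (13) gives

$$\mathcal Gg(X)=v\,g'(X)+Q\,g''(X),\qquad Q=\sum_iD_i(\partial_iX)^2\in[\tfrac12,2].\tag{15}$$

**The invariant measure.** Let $\pi^c$ be the invariant law for a fixed $c$. Define an upstream set and a small set around the position $c$:

$$\mathcal U_c=\{d\le\rho,\ X\in[c-2w,c-w/2]\},\qquad\mathcal B_c=\{d\le\rho,\ |y|\le2\rho,\ |X-c|\le\rho\}.$$

**Lemma B.4.** *We have $\pi^c(\mathcal U_c)\le e^{-n^3/40}$ and $\pi^c(\mathcal B_c)\ge e^{-n}$.*

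*Proof. Step 1: concentration near the curve.* Let $\Phi=d^2/2$. The function $\Phi-|z|^2/2$ is an infimum of affine functions. Hence $\partial_{ii}\Phi\le1$ as distributions. Almost everywhere, $\nabla\Phi$ is $z$ minus its nearest point on the curve, so $z\cdot\nabla\Phi\ge d^2-d\sqrt{n+1}$. Since $D_i\in[1/2,2]$,

$$\mathcal G\Phi\le3N-2(1+K\omega)\Phi,\qquad\Phi\le\sum_iD_i(\partial_i\Phi)^2\le4\Phi.\tag{16}$$

Put $s_0=2r_0^2$. Choose $g$ with continuous derivative so that $g'(s)=e^{Ks/4}$ on $[0,s_0]$, $g''=-(4N/s_0)g'$ on $[s_0,2N]$, and $g'$ is constant afterwards. By (16), $\mathcal Gg(\Phi)\le(3N-K\Phi)g'$ on the first range, and $\mathcal Gg(\Phi)\le-Ng'$ on the other two. Therefore

$$\mathcal Gg(\Phi)\le3Ne^N-Ng'(\Phi)\mathbf 1_{\Phi>4N/K}.$$

This distributional inequality can be integrated against the smooth function $\zeta_j^2\pi^c$. The cutoff errors vanish as $j\to\infty$, because $g(\Phi)$ grows quadratically and its gradient grows linearly. Stationarity gives $\mathbb E_{\pi^c}[g'(\Phi);\Phi>4N/K]\le3e^N$.

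On $[s_0,\infty)$ we have $g'\ge\exp(Ks_0/4-8N^2/s_0)\ge e^{Ks_0/8}$. Thus $\pi^c(\Phi\ge s)\le3e^{N-Ks/4}$ for $4N/K<s\le s_0/2$. In particular,

$$\pi^c(d\ge\rho/2)\le e^{-\Omega(n^2)},\qquad\pi^c(d\ge r_0)\le e^{-\Omega(n^4)}.\tag{17}$$

*Step 2: the upstream set.* Let $\Delta$ be the distance from $X$ to the arc $[c,c+\ell]$. Where $0<\Delta\le3w$, the drift $v$ points toward this arc with magnitude at least $\Delta/\ell$, for every $y$.

Take a smooth nonincreasing function $\xi$ equal to $1$ on $[0,2w]$ and to $0$ on $[3w,\infty)$. Redefine $g$ by $g(0)=0$ and $g'(s)=(e^{s^2/(8\ell)}-1)\xi(s)$. Then $g(\Delta)$ is $C^2$ and $g''\le s(g'+\xi)/(4\ell)$. By (15),

$$\mathcal Gg(\Delta)\le-\frac\Delta{2\ell}\big(g'(\Delta)-\xi(\Delta)\big)\qquad\text{on }\{d\le2r_0\}.$$

Multiply $g(\Delta)$ by a cutoff that equals $1$ on $\{d\le r_0\}$ and vanishes on $\{d\ge2r_0\}$. In the transition region, the generator of the product has size at most $e^{Cn^3}$. By (17), that region contributes $o(1)$ to the stationarity identity. Since $\Delta\xi(\Delta)/(2\ell)=o(1)$, we obtain

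$$\mathbb E_{\pi^c}\big[\Delta g'(\Delta)/(2\ell);\,d\le r_0\big]\le1 .$$

On $\mathcal U_c$ the integrand is at least $(e^{n^3/32}-1)/\ell$. This proves the first claim.

*Step 3: the set around $c$.* Let $k$ be a smooth even probability density supported in $[-\rho,\rho]$, with $k\le C/\rho$. Let $g$ now be the even function on the circle with $g(0)=0$ and $g''=2\pi\ell k-1$. Then $g'(s)=\pi\ell-s$ on $[\rho,2\pi\ell-\rho]$. Define

$$J=\{d\le\rho/2,\ |y-\rho|\le\rho/4\},\qquad J'=\{d\le\rho,\ |y-\rho|\le\rho/2\}.$$

On $J'$ we have $\psi=0$, so $vg'(X-c)\le0$ wherever $|X-c|>\rho$. By (15),

$$\mathcal Gg(X-c)\le-\tfrac12+(C\ell/\rho)\mathbf 1_{\mathcal B_c}\qquad\text{on }J.$$

The $y$-marginal is proportional to the even function $e^{-V}$. Together with (17), this gives $\pi^c(J)=\frac12-o(1)$ and $\pi^c(J'\setminus J)\le e^{-\Omega(n^2)}$.

Multiply $g(X-c)$ by a cutoff equal to $1$ on $J$ and supported in $J'$. The generator of the product has size at most $e^{Cn}$. Stationarity now gives

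$$0\le-\tfrac14+o(1)+(C\ell/\rho)\,\pi^c(\mathcal B_c).$$

Hence $\pi^c(\mathcal B_c)\ge1/(Cn2^n)\ge e^{-n}$. ∎

**Lemma B.5 (Cost of One Passage).** *Suppose that $c(t)=c$ on $[t_1,t_2]$, where $t_1>0$. Suppose that, with probability $1-o(1)$, the process lies in $\mathcal U_c$ at time $t_1$ and visits $\mathcal B_c$ during $[t_1,t_2-1]$. Then $\int_{t_1}^{t_2}I\,dt\ge1/4$.*

*Proof.* Let $P_s$ be the frozen kernel, and put $P=P_{t_2-t_1}$. Let $P^\leftarrow(\theta',\cdot)$ be the conditional law of the starting point given the endpoint $\theta'$, under $\pi^c\otimes P$. Set

$$G=\{\theta':P^\leftarrow(\theta',\mathcal U_c)>1/4\}.$$

Markov's inequality gives $\pi^c(G)\le4\pi^c(\mathcal U_c)$.

Fix $s\ge1$. By invariance and Lemma B.4, some $\theta'\in\mathcal B_c$ satisfies

$$P_s(\theta',G)\le\pi^c(G)/\pi^c(\mathcal B_c)\le e^{-n^3/50}.$$

The set $\mathcal B_c$ has diameter $O(\rho)$, and Fact A.1 applies with $\Lambda=O(K)$ and $\varsigma=1$. So for every $\theta\in\mathcal B_c$,

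$$\mathrm{KL}\big(P_s(\theta,\cdot)\|P_s(\theta',\cdot)\big)\le CK\rho^2=Cn^2 .$$

By (5), $P_s(\theta,G)\le C/n$, uniformly in $\theta\in\mathcal B_c$ and $s\ge1$. The strong Markov property at the first visit to $\mathcal B_c$ after $t_1$ gives $\mu_{t_2}(G)=o(1)$.

Compare two laws of the pair (starting point, endpoint). The first is $\mathbb P=\mu_{t_1}\otimes P$. Under the second, $\mathbb Q$, the endpoint has law $\mu_{t_2}$ and the starting point is drawn from $P^\leftarrow$. By (8) and the chain rule for relative entropy,

$$4\int_{t_1}^{t_2}I\,dt=\mathrm{KL}(\mu_{t_1}\|\pi^c)-\mathrm{KL}(\mu_{t_2}\|\pi^c)=\mathrm{KL}(\mathbb P\|\mathbb Q).$$

The starting point lies in $\mathcal U_c$ with probability $1-o(1)$ under $\mathbb P$. Under $\mathbb Q$ this probability is at most $1/4+o(1)$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge2(3/4-o(1))^2\ge1$. ∎

**Lemma B.6 (The Learner's Path).** *Let $\bar x'=1-(\bar x-c(t))/\ell$ with $\bar x(0)=0$, and suppose that $|\bar x-c|\le\ell$. Lift $X$ continuously to $\mathbb R$, starting near zero. With probability $1-o(1)$, simultaneously for all $t\le\exp(n^{3/2})$,*

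$$d<\rho,\qquad|y+\rho|<\rho/2,\qquad|X-\bar x(t)|<w/4 .$$

*Proof.* Put $\eta=X-\bar x$. Until one of the inequalities fails, $\psi=1$ and $h$ is in its linear range. So $\eta$ has drift $-\eta/\ell$, and $y+\rho$ has drift $-K(y+\rho)$. Consider

$$H=e^{K\Phi/4}+e^{K(y+\rho)^2/4}+e^{\eta^2/(8\ell)}.$$

By (15) and (16), the drifts of its three terms are at most

$$\tfrac K4(3N-K\Phi)e^{K\Phi/4},\qquad\Big(\tfrac K2-\tfrac{K^2(y+\rho)^2}4\Big)e^{K(y+\rho)^2/4},\qquad\Big(\tfrac1{2\ell}-\tfrac{\eta^2}{8\ell^2}\Big)e^{\eta^2/(8\ell)}.$$

Each is at most $e^{Cn}$. Initially $H=O(1)$, while $H\ge e^{n^2/16}$ at the first failure. Optional stopping bounds the failure probability by $(C+e^{n^{3/2}+Cn})e^{-n^2/16}=o(1)$. ∎

*Proof of Theorem 3.4. Part (i).* Fix a smooth, odd, $4$-periodic function $p_0$ with $p_0(s)=-s$ on $[-1,1]$. Put $p(t)=wp_0(t/w)$ and $c(t)=t+p(t)$. Then $|c'|\le C$, so (14) gives speed $C/\ell$. On each interval $[4jw-w,4jw+w]$, the schedule is constant and equals $4jw$.

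The primitive of $p$ is $O(w^2)$. Integration by parts gives

$$\bar x(t)-t=\frac1\ell\int_0^te^{-(t-s)/\ell}p(s)\,ds=O(w^2/\ell)=o(w).$$

In particular $|\bar x-c|=O(w)\le\ell$, so Lemma B.6 applies. On its event, the process lies in $\mathcal U_{4jw}$ at time $4jw-w$, and $X>4jw$ at time $4jw+w-1$. By continuity it visits $\mathcal B_{4jw}$ in between.

Lemma B.5 therefore applies to every such interval with $j\ge1$ contained in $[0,T]$. For $T\ge\ell$ there are at least $T/(5w)$ of them. Hence $\int_0^TI\,dt\ge T/(20w)$.

*Part (ii).* Take $c\equiv\ell$. Then $\bar x(t)-c=\ell(1-2e^{-t/\ell})$, which has absolute value at most $\ell$ and vanishes at $t_*=\ell\log2$. It equals $-w(1+o(1))$ at $t_*-w$ and $w(1+o(1))$ at $t_*+w-1$. Lemmas B.5 and B.6 give $\int_{t_*-w}^{t_*+w}I\,dt\ge1/4$. So $I(t)\ge1/(8w)$ somewhere in this interval, which lies in $[\ell/2,\ell]$. ∎

### B.4 Proof of Proposition 3.5

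*Part (i).* Write $b=-\nabla U_t$ with $U_t(\theta^\circ)=0$. Then $\pi_t\propto\exp(-2U_t/(\sigma\alpha)^2)$. Integrating the speed bound along segments from $\theta^\circ$, and using the moments of $\pi_t$, gives

$$|\partial_t\log\pi_t|\le M^C\varepsilon(t)(1+|\theta-\theta^\circ|^2).$$

Apply (8) with $\nu_t=\pi_t$, use Lemma B.1, and let $t_1\downarrow0$.

*Part (ii).* Take $b=-U_t'$ with $U_t(\theta)=HV_0(\theta)+(t/T)\tanh\theta$, where $V_0$ is as in Appendix B.3. Let $\mu_0=\pi_0$. The stated bounds on $M$ and the speed hold.

Since $|\partial_t\log\pi_t|\le2/T$, the function $e^{-2t/T}\pi_t$ is a subsolution of the forward equation. Duhamel's formula gives $\mu_t\ge e^{-2}\pi_t$. The continuity equation gives

$$\pi_t(\theta)v_t(\theta)=\frac1T\int_{-\infty}^\theta\big(\tanh x-\mathbb E_{\pi_t}\tanh\big)\pi_t(x)\,dx .$$

As $H\to\infty$, the measure $\pi_t$ concentrates near $\pm1$, with both weights bounded below uniformly in $t$. For $|\theta|\le1/4$ we therefore have $|\pi_tv_t|\ge1/(CT)$ and $\pi_t\le C\sqrt He^{-H/4}$. Integration over this region gives $P_T\ge e^{H/4}/(C\sqrt H\,T)\ge e^{H/5}/T$. ∎

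## C Extended Related Work

### C.1 Fisher information and moving targets

The gated model, the error $I(t)$, and the bound (2) come from Anonymous (2027). Balasubramanian et al. (2022) developed relative Fisher information as a stationarity criterion that needs no isoperimetry. Chewi & Wibisono (2026) give recent sampling guarantees in this criterion. Both concern a fixed, explicit Gibbs target.

For moving Gibbs targets, Guo et al. (2025) bound the reversed KL divergence by a Wasserstein action. Habring & Zach (2026) and Xin et al. (2026) bound KL and Rényi divergences under log-Sobolev inequalities. The identity behind Proposition 3.5(i) appears, for example, as Lemma 4.2 of Habring & Zach.

### C.2 Non-equilibrium dynamics

Up to the factor $\sigma^2/2$, the error $I(t)$ is the excess entropy production rate associated with Hatano & Sasa (2001). The preprint arXiv:2612.41948 bounds it pointwise for constant isotropic noise under a curvature condition. Theorem 3.2(iii) is an estimate of that general type. Our main results are parts (i) and (ii) and their sharpness. Avron et al. (2012) prove a gapless adiabatic theorem for contracting evolutions, which assumes regularity of the stationary projection and gives no rate.

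### C.3 Origins of the techniques

Perturbing the clock is a known device for uncertainty relations (Koyuk & Seifert, 2020). Nishiyama & Hasegawa (2025) give related bounds on temporal Fisher information, and Karbowski (2023) uses that information to bound rates of divergences. Lemma B.3 is a Bismut-type formula. Its use of a control that damps the variation without canceling it follows an idea of Hairer & Mattingly (2006). The frequency-doubling curve in Appendix B.3 is a complex analogue of Nesterov's Chebyshev–Rosenbrock valley (see Gürbüzbalaban & Overton, 2012).

## D Scope and Limitations

Assumption 3.1 replaces the measure and transport hypotheses behind (2) with global conditions on the coefficients. Neither bound is smaller on every instance. For a fixed system driven slowly enough, (2) can be the better one, and their minimum is valid when both sets of hypotheses hold. We have not optimized the power of $M$.

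Theorem 3.4 establishes optimality of both exponents in (3) and of the power of $E_T/T$ in (4). It does not establish optimality of the transient term in (4). Its gates depend on the state, so it leaves open the best exponent for constant, unequal block gains.

As in the original model, the gate depends on the current parameters and time, and not on running utility averages. Small relative Fisher information expresses local agreement with the target. It does not by itself imply correct mode weights or small prediction regret.
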